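# Restricted-rank subgradient descent: one crease costs a logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

After $T$ steps of projected subgradient descent, the final iterate can have error of order $\log T/\sqrt T$. The logarithm disappears when the feasible set has bounded dimension. We ask whether it also disappears when the *objective* depends on a bounded number of linear forms and the feasible set is unrestricted.

It does for one linear form, and it does not for two. For the fixed objective $\max(x^{(1)},x^{(2)})$, the worst final iterate error over convex sets of diameter at most one in $\mathbb R^d$ is $\Theta(\min(d,\log T)/\sqrt T)$. This is also the worst case over all 1-Lipschitz convex objectives.

More generally, we classify all polyhedral convex objectives. Functions of one linear form have error $O(1/\sqrt T)$ in every dimension. Every other one has worst-case error $\Theta(\min(d,\log T)/\sqrt T)$. The runs that prove this lower bound visit only points of differentiability, and they survive small perturbations of the set and of the initial point.

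## 1 Introduction: Objectives of low rank

### 1.1 Rank and creases

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex and $\partial f$ is its subdifferential on the whole of $\mathbb R^d$. We call $f$ *polyhedral* if it is a maximum of finitely many affine functions. Coordinates are written $x^{(i)}$, and $\log$ is the natural logarithm.

**Definition 1.1 (Rank).** The **rank** of $f$ is the dimension of the linear span of all its subgradients.

Thus $f$ has rank at most $k$ exactly when it is a function of $k$ linear forms.

**Definition 1.2 (Crease).** The function $f$ has a **crease** of radius $r$ at $x^\circ$ if there are linearly independent vectors $a,b$ with
$$f(x)=f(x^\circ)+\max\{\langle a,x-x^\circ\rangle,\langle b,x-x^\circ\rangle\}\qquad\text{whenever }\|x-x^\circ\|<r.$$
We write $\sigma>0$ for the smaller singular value of the matrix with rows $a,b$.

The basic example is $\max(x^{(1)},x^{(2)})$. It has rank two, and it has a crease at the origin with $\sigma=1$ and $r=\infty$.

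### 1.2 Low-rank objectives in machine learning

The training loss of a linear model on $k$ examples has rank at most $k$, however many features there are. Without constraints, subgradient descent on such a loss stays in a $k$-dimensional affine space. With constraints, only the projection can take it out of that space. Two examples with linearly independent feature vectors already give the hinge loss or the absolute loss a crease.

## 2 Subgradient descent

### 2.1 Runs and their error

Let $\mathcal S\subset\mathbb R^d$ be compact and convex, and let $\Pi_{\mathcal S}$ be the Euclidean projection onto it. A *run* with step sizes $\eta_t>0$ is a sequence with $x_1\in\mathcal S$ and
$$x_{t+1}=\Pi_{\mathcal S}(x_t-\eta_tg_t),\qquad g_t\in\partial f(x_t).$$
Its *final iterate error* at time $T$ is $f(x_T)-\min_{\mathcal S}f$.

We will hold the objective fixed while the dimension grows. For $d\ge k$, we regard a function on $\mathbb R^k$ as a function of the first $k$ coordinates of $\mathbb R^d$. This preserves its rank, its Lipschitz constant and its creases.

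**Definition 2.1.** $E_f(d,T)$ is the supremum of the final iterate error over all compact convex $\mathcal S\subset\mathbb R^d$ of diameter at most one and all runs on $\mathcal S$ with $\eta_t=1/\sqrt t$.

### 2.2 Convergence results

Shamir and Zhang [2, Theorem 2] proved that for $L$-Lipschitz convex $f$ and $T\ge2$,
$$E_f(d,T)\le (1+L^2)\,\frac{2+\log T}{\sqrt T}.\tag{1}$$
Harvey, Liaw, Plan and Randhawa [3] matched this order with an objective on $\mathbb R^T$. Zamani and Glineur [4] found the exact dimension-free worst case for constant steps.

Sales [1] removed the logarithm for $d=1$ and asked what happens in other fixed dimensions. Koren and Segal [5] made the same observation and raised the same question for constant steps. Liu and Lu [6] gave a lower bound of order $\log d/\sqrt T$.

The closest work to ours is by Beretta, Cesari, Colomboni and Paudice [7]. They showed that the dependence on $d$ is linear for the standard constant step. They also showed that the best constant step has worst-case error of order $\sqrt{\min(d,\log T)/T}$.

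These lower bounds design the objective, and its rank and number of pieces grow with the loss to be exhibited. In [7], for example, the objective has about $d$ linearly independent pieces. Noisy subgradients can produce a logarithm even on the line [8], but our subgradients are exact.

### 2.3 Goals of this work

The proof in [1] rests on the observation that a step either lowers the objective or jumps across a minimizer. This remains true on any feasible set when the objective has rank one. It is therefore natural to ask whether the rank can replace the dimension in general.

We show that it cannot. For every polyhedral convex $f$, all $d\ge6$ and all large $T$,
$$E_f(d,T)=\begin{cases}O_f\big(1/\sqrt T\big)&\text{if }\operatorname{rank}f\le1,\\[2pt] \Theta_f\big(\min(d,\log T)/\sqrt T\big)&\text{if }\operatorname{rank}f\ge2.\end{cases}$$
The earlier lower bounds say that *some* objective, chosen for the given $d$ or $T$, is hard. Here *every* polyhedral objective of rank at least two is hard, and the whole loss is created by the projection. Section 3 proves the lower bound, which is the new part. Section 4 completes the classification. We have not optimized constants.

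## 3 Lower bound for final iterate error at a crease

The following theorem applies to any step sizes that are nearly constant on a final window.

**Theorem 3.1.** *Let $m\ge1$ and $d\ge m+5$, and let $f:\mathbb R^d\to\mathbb R$ be convex with a crease of radius $r$ at $x^\circ$. Put $N=\sum_{j=1}^m2^{14j}$ and let $T\ge N+3$. Suppose that some $\eta>0$ satisfies $2^{7m}\sigma\eta\le r$ and*
$$|\eta_t/\eta-1|\le10^{-4}\qquad\text{for }T-N-2\le t<T.$$
*Then there are a polytope $\mathcal S$ of diameter less than $2^{7m}\sigma\eta$ and a run on $\mathcal S$ such that $f$ is differentiable at $x_1,\dots,x_T$ and*
$$f(x_T)-f(x_1)>7\cdot10^{-8}\,\sigma^2\eta\,m.$$
*These conclusions persist for every compact convex $\mathcal S'$ sufficiently close to $\mathcal S$ in Hausdorff distance and every initial point in $\mathcal S'$ sufficiently close to $x_1$.*

The run will pass through $m$ phases, each a fixed amount higher than the last. The difficulty is to stop the projection from falling back to a lower phase. One coordinate, the *clock*, follows one of two disjoint cycles and changes cycle at each new phase. This separates a phase from its predecessor. The other coordinates perform a slow *drift*, which separates it from all older phases.

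Phases of geometrically decreasing length, with directions specified by a Gram matrix, also appear in [7]. There each phase receives two new subgradients. The clock lets us use the same two throughout.

*Proof.* We specify points $x_t$ and vectors $g_t\in\{a,b\}$, and take $\mathcal S=\operatorname{conv}\{x_1,\dots,x_T\}$. Define
$$Q(s,t)=\langle x_t-x_{t-1}+\eta_{t-1}g_{t-1},\;x_s-x_t\rangle\qquad(1\le s\le T,\ 2\le t\le T).$$
By the variational characterization of the projection,
$$x_t=\Pi_{\mathcal S}(x_{t-1}-\eta_{t-1}g_{t-1})\iff Q(s,t)\ge0\text{ for all }s.\tag{2}$$
This is the standard interpolation condition for convex sets; see [9].

**Step 1: The clock.** The clock has seven states, which are real numbers. Each state has two prices.

| $c$ | 0 | 1 | 2 | 4 | 5 | 8 | 10 |
|---|---|---|---|---|---|---|---|
| $P_a(c)$ | 0 | 0.5 | 2 | 9 | 13.5 | 30 | 40 |
| $P_b(c)$ | 0 | 0.5 | 2 | 9 | 13.5 | −65 | −78 |

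There are ten moves, each labelled $a$ or $b$:
$$a:\quad 0\to0,\quad 2\to1,\quad 4\to2,\quad 5\to2,\quad 8\to4,\quad 10\to5;$$
$$b:\quad 0\to8,\quad 1\to8,\quad 4\to10,\quad 5\to10.$$
We have $P_a\ge P_b$ everywhere, with equality at every state from which a $b$-move starts. By Claim A.1, every move $c\to c'$ with label $g$ satisfies
$$P_g(z)-P_g(c')+(c'-c)(z-c')\ge\tfrac12\qquad\text{for every state }z\ne c'.\tag{3}$$
The left side vanishes for $z=c'$.

Divide $1,\dots,T$ into consecutive phases $0,1,\dots,m$. Phase $0$ has length $T-N$, and phase $j\ge1$ has length $n_j=2^{14(m+1-j)}$. Assign states $c_t$ as follows.

- Phase $0$ reads $0,\dots,0,8,4$.
- Each odd phase repeats the block $10,5$.
- Each even phase $j\ge2$ repeats the block $2,1,8,4$.

Every transition $c_t\to c_{t+1}$ is a move, and we let $g_t$ be its label. We call the transitions $0\to0$ *waiting steps*.

Adjacent phases have no state in common. Call two times *twins* if they have the same phase and the same state. Both blocks have even length, so twins in a phase $j\ge1$ occupy positions of equal parity.

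**Step 2: The drift.** Choose $D_1,\dots,D_m\in\mathbb R^m$ with
$$\|D_j\|^2=n_j,\qquad\langle D_i,D_j\rangle=-52\,n_j\quad(i<j).$$
Such vectors exist. After normalization to unit diagonal, the proposed Gram matrix has off-diagonal entries $-52\cdot128^{-|i-j|}$. Their absolute values sum to at most $104/127<1$ in each row, so the matrix is positive definite.

Put
$$q_j=2^{-1/n_j},\qquad \beta_j=\sqrt{4n_j\,\frac{1-q_j}{1+q_j}}.$$
In phase $0$, set $y_t=0\in\mathbb R^m$ and $o_t=0\in\mathbb R$. If $t$ is the $l$-th time of phase $j\ge1$, set
$$y_t=D_1+\dots+D_{j-1}+2(1-q_j^{\,l})D_j,\qquad o_t=\beta_j(-q_j)^l.$$
Within a phase, $(y_t,o_t)$ is a sequence of alternating projections between two lines.

Phase $j$ ends with $y_t=D_1+\dots+D_j$. Hence, for every $l\ge1$,
$$y_t-y_{t-1}=\lambda_tD_j,\qquad\lambda_t=2(1-q_j)q_j^{\,l-1}.$$
Claim A.2 gives
$$\tfrac12\le n_j\lambda_t\le2,\qquad1\le\beta_j\le\sqrt2.\tag{4}$$
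Define
$$G(s,t)=\langle y_t-y_{t-1},y_s-y_t\rangle+(o_t-o_{t-1})(o_s-o_t).$$
From now on $i$ is the phase of $s$, $j$ is the phase of $t$, and $\Delta=|i-j|$.

**Claim 3.1.1.** If $s,t$ are twins, then $G(s,t)\ge0$. If $i\ge j$, then $G(s,t)\ge-12$. If $i<j$, then $G(s,t)\ge26\Delta-36$.

*Proof.* For $j=0$ we have $G=0$, so assume $j\ge1$. Write $q=q_j$ and $\beta=\beta_j$. By (4), the second term of $G$ is always at least $-8$.

*Case 1: $s,t$ are twins.* Let $l',l$ be their positions in the phase, and put $\theta=q^l-q^{l'}$. Since the positions have equal parity,
$$y_s-y_t=2\theta D_j,\qquad o_s-o_t=-(-1)^l\beta\theta.$$
If $l\ge2$, then $o_t-o_{t-1}=(-1)^l\beta(1+q)q^{l-1}$, and so
$$G(s,t)=\theta q^{l-1}\big[4n_j(1-q)-\beta^2(1+q)\big]=0.$$
If $l=1$, the same calculation would apply if $o_{t-1}$ were equal to $\beta$. In fact $o_{t-1}$ is $0$ or $\beta_{j-1}/2$, and both are at most $\beta$ by (4). Since now $\theta\ge0$, we get $G(s,t)=(\beta-o_{t-1})\beta\theta\ge0$.

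*Case 2: $i\ge j$.* Here $y_s-y_t=\gamma D_j+\sum_{h>j}\gamma_hD_h$, with $|\gamma|\le1$ and $0\le\gamma_h\le1$. Therefore
$$\langle D_j,y_s-y_t\rangle\ge-n_j-52\sum_{h>j}n_h\ge-2n_j.$$
By (4), $G(s,t)\ge-4-8$.

*Case 3: $i<j$.* Here $y_t-y_s=\sum_{h\le j}\gamma_hD_h$, with all $\gamma_h\in[0,1]$ and $\gamma_h=1$ for $i<h<j$. Therefore
$$\langle D_j,y_s-y_t\rangle\ge52(\Delta-1)n_j-n_j.$$
By (4), $G(s,t)\ge26(\Delta-1)-2-8$. $\square$

**Step 3: Combining the clock and the drift.** For $t$ in phase $j$, define
$$p_t=(p_t^a,p_t^b)=\big(36P_a(c_t)+7j,\ 36P_b(c_t)+7j\big),\qquad w_t=(6c_t,\,y_t,\,o_t)\in\mathbb R^{m+2}.$$
Up to scale, $p_t$ will hold the values of the two affine pieces of $f$, and $w_t$ will lie in directions that neither piece sees. Put $\bar\Delta=\max(1,\Delta)$. The price table gives
$$\|p_s-p_t\|_\infty\le36\cdot91.5+7\Delta\le4000\,\bar\Delta.\tag{5}$$
With $g=g_{t-1}$, let
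$$M(s,t)=p_s^g-p_t^g+\langle w_t-w_{t-1},w_s-w_t\rangle.$$

**Claim 3.1.2.** If $s,t$ are twins, then $p_s=p_t$ and $M(s,t)\ge0$. Otherwise $M(s,t)\ge\bar\Delta$.

*Proof.* We have
$$M(s,t)=36\,C+7(i-j)+G(s,t),$$
where $C\ge0$ is the left side of (3) for the move $c_{t-1}\to c_t$ and the state $z=c_s$. The statement for twins follows from Claim 3.1.1. That claim also gives
$$7(i-j)+G(s,t)\ge\begin{cases}7\Delta-12&\text{if }i\ge j,\\19\Delta-36&\text{if }i<j.\end{cases}$$
If $\Delta\ge2$, both expressions are at least $\Delta$.

If $\Delta\le1$, the applicable expression is at least $-17$. When $s,t$ are not twins we then have $c_s\ne c_t$, because adjacent phases share no state. Hence $36\,C\ge18$ and $M(s,t)\ge1$. $\square$

**Step 4: Placing the points at the crease.** Let $\Psi:\mathbb R^2\to\operatorname{span}\{a,b\}$ be the linear map with $\langle a,\Psi p\rangle=p^a$ and $\langle b,\Psi p\rangle=p^b$. It satisfies $\|\Psi p\|\le\sqrt2\,\|p\|_\infty/\sigma$. Identify $\mathbb R^{m+2}$ isometrically with a subspace $W$ orthogonal to $a$ and $b$. Set
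$$\varepsilon=10^{-8}\sigma^2,\qquad x_t=x^\circ+\eta\big(\varepsilon\,\Psi p_t+\sqrt\varepsilon\,w_t\big).$$
We have $\|p_t\|_\infty\le4000m$ and $\|w_t\|\le62+\sum_j\sqrt{n_j}\le2\cdot2^{7m}$. It follows that
$$\|x_t-x^\circ\|<\tfrac12\,2^{7m}\sigma\eta.\tag{6}$$
So all the points lie within the radius of the crease, and $f(x_t)=f(x^\circ)+\eta\varepsilon p_t^a$. Moreover $\langle a-b,x_t-x^\circ\rangle\ge0$, with equality whenever $g_t=b$. Thus $g_t\in\partial f(x_t)$. Since $x_1=x^\circ$ and $P_a(c_T)>0$,
$$f(x_T)-f(x_1)>7\varepsilon\eta m.\tag{7}$$

**Claim 3.1.3.** $Q(s,t)\ge0$, and the inequality is strict unless $s,t$ are twins.

*Proof.* If the step into $t$ is a waiting step, then $x_{t-1}=x_t=x^\circ$ and $Q(s,t)=\eta_{t-1}\eta\varepsilon\,p_s^a$. This is zero for twins and positive otherwise, whatever the value of $\eta_{t-1}$.

For every other step we have $t-1\ge T-N-2$. With $g=g_{t-1}$,
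$$\frac{Q(s,t)}{\eta^2\varepsilon}=M(s,t)+\Big(\frac{\eta_{t-1}}\eta-1\Big)(p_s^g-p_t^g)+\varepsilon\big\langle\Psi(p_t-p_{t-1}),\Psi(p_s-p_t)\big\rangle.$$
For twins the last two terms vanish. Otherwise, by (5), their absolute values are at most $0.4\,\bar\Delta$ and $2\cdot10^{-8}\cdot4000^2\,\bar\Delta=0.32\,\bar\Delta$. Claim 3.1.2 now gives the result. $\square$

By (2), the points $x_t$ form a run. This run relies on particular choices of subgradient on the crease, and the last step removes that reliance.

**Step 5: Removing ties.** We first make all the projection inequalities strict. Let $u=\Psi(1,1)$. Since $d\ge m+5$, there is a unit vector $e$ orthogonal to $a$, $b$ and $W$. Put
$$\mu_t=\langle x_t-x_{t-1}+\eta_{t-1}g_{t-1},\,u\rangle.$$
On a waiting step $\mu_t=\eta_{t-1}$. On any other step $\mu_t\ge\eta(1-10^{-4}-8\cdot10^{-5})$, by (5). So $\mu_t>0$, and the sequence
$$\omega_1=1,\qquad\omega_t=\omega_{t-1}/(1+\mu_t)$$
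is strictly decreasing. For $\rho>0$ define
$$x_t'=x_t+\rho\,\omega_te+\tfrac12\rho^2\omega_t^2u.$$
Let $Q'$ be $Q$ computed with these points and the same $g_t$.

**Claim 3.1.4.** For all sufficiently small $\rho>0$, we have $Q'(s,t)>0$ whenever $s\ne t$.

*Proof.* There are finitely many pairs. For pairs that are not twins, use Claim 3.1.3 and continuity. For twins, $x_s-x_t$ lies in $W$ and is orthogonal to $e$ and $u$. Using $\omega_t-\omega_{t-1}=-\mu_t\omega_t$, we obtain
$$\begin{aligned}Q'(s,t)&=Q(s,t)+\tfrac12\rho^2\mu_t(\omega_s^2-\omega_t^2)-\rho^2\mu_t\omega_t(\omega_s-\omega_t)+O(\rho^4)\\&=Q(s,t)+\tfrac12\rho^2\mu_t(\omega_s-\omega_t)^2+O(\rho^4).\end{aligned}$$
This is positive for small $\rho$. $\square$

Both $e$ and $u$ are orthogonal to $a-b$, so this perturbation does not change $\langle a-b,x_t-x^\circ\rangle$. Put $g_T=a$, and define
$$x_t''=x_t'\pm\rho'\,\Psi(1,-1),$$
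with the plus sign when $g_t=a$ and the minus sign when $g_t=b$. Choose $\rho$, and then $\rho'>0$, so small that (6), (7) and the strict inequalities of Claim 3.1.4 hold for the points $x_t''$.

At $x_t''$, the piece with gradient $g_t$ is now strictly larger than the other piece. So $f$ is affine near $x_t''$ with gradient $g_t$. By (2), the points $x_t''$ form a run on their convex hull, and this run has the stated properties.

Finally, $\Pi_{\mathcal S}(z)$ is jointly continuous in $z$ and the compact convex set $\mathcal S$, and $\nabla f$ is constant near each iterate. By induction, the first $T$ iterates depend continuously on the set and the initial point near this instance. This proves the persistence statement. $\square$

**Remark.** The polytope of Step 4 has at most $8m+3$ vertices, because each class of twins is collinear. Also, $f$ is affine on that polytope. In [1] the subgradient inequality is required only at points of $\mathcal S$. Under that wider definition, Step 4 therefore gives the lower bound even for an affine objective, using only the two subgradients $a$ and $b$.

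We now specialize the step sizes.

**Corollary 3.1.1 (Steps $1/\sqrt t$).** *Let $d\ge6$, and let $f:\mathbb R^d\to\mathbb R$ be convex with a crease of radius $r$. If $T\ge2^{28}$ and $\sigma T^{-1/4}\le\min(r,1)$, then*
$$E_f(d,T)\ge10^{-9}\,\sigma^2\,\frac{\min(d,\log T)}{\sqrt T}.$$
*The bound is witnessed by a run with the differentiability and persistence properties of Theorem 3.1.*

*Proof.* Take $\eta=1/\sqrt T$ and
$$m=\min\big(d-5,\ \lfloor(\log_2T)/28\rfloor\big)\ge\min(d,\log T)/56.\tag{8}$$
Then $2^{7m}\le T^{1/4}$, so $2^{7m}\sigma\eta\le\min(r,1)$. Also $N+2\le2\sqrt T$. On the final window we therefore have $1\le\eta_t/\eta\le(1-2^{-13})^{-1/2}<1+10^{-4}$. Apply Theorem 3.1. $\square$

By [7, equation (5)], a suitable constant step gives error $O(\sqrt{\min(d,\log T)/T})$ for all 1-Lipschitz convex objectives on sets of diameter at most one. The next corollary shows that tuning the step to a single two-piece objective does no better.

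**Corollary 3.1.2 (Constant steps).** *Let $f(x)=\max(x^{(1)},x^{(2)})$, $d\ge6$ and $T\ge2^{28}$. For every constant step $\eta>0$, some run on a polytope in $\mathbb R^d$ of diameter at most one has final iterate error at least $10^{-9}\sqrt{\min(d,\log T)/T}$.*

*Proof.* Write $K=\min(d,\log T)$, and let $e_1,\dots,e_d$ be the standard basis.

*Case 1: $\eta\le1/\sqrt{KT}$.* Let $\gamma=\frac12\sqrt{K/T}$ and $v=\gamma e_1+\sqrt{1-\gamma^2}\,e_3$. Take the segment from $e_1$ to $e_1+v$, and start at $e_1+v$. The run travels at most $T\eta\gamma\le\frac12$, so its error is at least $\gamma/2$.

*Case 2: $1/\sqrt{KT}<\eta\le T^{-1/4}$.* Theorem 3.1, with $m$ as in (8), gives diameter less than one and error at least $10^{-9}\eta K\ge10^{-9}\sqrt{K/T}$.

*Case 3: $\eta>T^{-1/4}$.* Let $h=\frac12T^{-1/4}$, and take the segment from $0$ to $h(e_1-e_2)$. Stay at $0$ using the subgradient $e_1$, and use $e_2$ on the last step. The run ends at the other endpoint, with error $h\ge\frac12\sqrt{K/T}$. $\square$

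The two pieces need not be affine.

**Corollary 3.1.3 (Curved creases).** *Let $d\ge6$ and let $f:\mathbb R^d\to\mathbb R$ be convex. Suppose that $f=\max(f_1,f_2)$ near $x^\circ$, where $f_1,f_2$ are $C^1$, agree at $x^\circ$, and have linearly independent gradients $a,b$ there. Define $\sigma$ from $a,b$ as before, and let $\eta_t=1/\sqrt t$. For all large $T$, some run on a polytope within distance $O(1/\sqrt T)$ of $x^\circ$ has final iterate error at least $7\cdot10^{-8}\sigma^2(d-5)/\sqrt T$.*

*Proof.* Carry out the construction for $\max(\langle a,\cdot\rangle,\langle b,\cdot\rangle)$, with $m=d-5$, unit steps and horizon $n=N+3$. Omit the last perturbation for the first point only, and translate so that this point is the origin. The translation is orthogonal to $a-b$.

For small $\rho,\rho'$ this gives points $\xi_1=0,\xi_2,\dots,\xi_n$ whose projection inequalities are strict, with $\langle a,\xi_n\rangle>7\varepsilon m$. For $l\ge2$ we have $\langle a,\xi_l\rangle>0$, and $\langle a-b,\xi_l\rangle$ is nonzero with the sign prescribed by the label.

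Set $x_t=x^\circ$ for $t\le T-n$, and $x_{T-n+l}=x^\circ+\xi_l/\sqrt T$ for $1\le l\le n$. Both $a$ and $b$ lie in $\partial f(x^\circ)$. Use $a$ while waiting at $x^\circ$ and $b$ on leaving it. The waiting steps satisfy (2) because $\langle a,\xi_l\rangle\ge0$.

At each later point, $f_1-f_2=(\langle a-b,\xi_l\rangle+o(1))/\sqrt T$. So for large $T$ only the prescribed piece is active there, and its gradient tends to the prescribed label. Hence, for these steps and $s\ne t$, the quantity $T\,Q(s,t)$ tends to one of finitely many positive limits. By (2) the sequence is a run for large $T$. Finally, $\sqrt T\,(f(x_T)-f(x^\circ))\to\langle a,\xi_n\rangle>7\varepsilon m$. $\square$

This applies, for example, to the lasso objective at a point where exactly one coordinate vanishes and the partial derivative in some other coordinate is nonzero.

## 4 Final iterate error for all polyhedral objectives

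**Theorem 4.1.** *Let $f:\mathbb R^k\to\mathbb R$ be convex and $L$-Lipschitz with $L>0$, and let $d\ge k$.*

1. *If $f$ has rank at most one, then $E_f(d,T)\le(1+2L^2)/\sqrt T$ for all $T\ge2$.*
2. *If $f$ is polyhedral of rank at least two, there are $c_f>0$ and $T_f$, independent of $d$, such that for $d\ge6$ and $T\ge T_f$,*
$$c_f\,\frac{\min(d,\log T)}{\sqrt T}\le E_f(d,T)\le10(1+L^2)\,\frac{\min(d,\log T)}{\sqrt T}.$$

The upper bounds use known arguments. Claim 4.1.1 extends the case distinction of [1]. Claim 4.1.2 is the obtuse-angle argument of [7], whose Section 2 also reports an extension to decreasing steps. We include both proofs for completeness.

*Proof.* Fix a set and a run as in Definition 2.1. Put $f^*=\min_{\mathcal S}f$ and $\delta=L^2\sqrt{2/T}$. For $t\ge T/2$, one step changes $f$ by at most $L^2\eta_t\le\delta$. For such $t$ and every $y\in\mathcal S$, nonexpansiveness of the projection gives
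$$\|x_{t+1}-y\|^2\le\|x_t-y\|^2-2\eta_t\big(f(x_t)-f(y)\big)+\delta\eta_t.\tag{9}$$
Extend the run by one step, take $y$ to be a minimizer, and sum over $T/2\le t\le T$. These step sizes sum to at least $\sqrt T/2$. So some $t_0\in[T/2,T]$ satisfies
$$f(x_{t_0})-f^*\le1/\sqrt T+\delta/2.\tag{10}$$

**Claim 4.1.1.** If $f$ has rank at most one and $f(x_{t+1})>f(x_t)$, then $f(x_{t+1})-f^*\le L^2\eta_t$.

*Proof.* Write $f=\psi(\langle e,\cdot\rangle)$ and $v=x_{t+1}-x_t\ne0$. The projection inequality gives $\langle g_t,v\rangle\le-\|v\|^2/\eta_t<0$. Convexity gives $\langle g_{t+1},v\rangle>0$. So $\psi$ has slopes of opposite signs at $\langle e,x_t\rangle$ and $\langle e,x_{t+1}\rangle$, and the segment $[x_t,x_{t+1}]$ contains a global minimizer of $f$. This segment has length at most $L\eta_t$. $\square$

By induction from $t_0$, we get $f(x_T)-f^*\le\max(f(x_{t_0})-f^*,\delta)$. With (10), this proves part 1.

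**Claim 4.1.2.** For any rank, $f(x_T)\le f(x_{t_0})+3(d+1)\delta$.

*Proof.* Suppose not. For $0\le j\le d+1$, let $h_j=f(x_{t_0})+3j\delta$, and let $\tau_j<T$ be the last time in $[t_0,T]$ at which $f\le h_j$. Then $f(x_{\tau_j})>h_j-\delta$.

Fix $i<j$. For $\tau_j\le t\le T$ we have $f(x_t)\ge f(x_{\tau_j})\ge f(x_{\tau_i})+2\delta$. Put $v_j=x_{\tau_j}-x_T$ and $H=\sum_{\tau_j\le t<T}\eta_t>0$. Sum (9) over $\tau_j\le t<T$, first with $y=x_{\tau_j}$ and then with $y=x_{\tau_i}$. This gives
$$\|v_j\|^2\le\delta H,\qquad\|v_i\|^2\le\|v_i-v_j\|^2-3\delta H.$$
Adding the two yields $\langle v_i,v_j\rangle\le-\delta H<0$. But $\mathbb R^d$ does not contain $d+2$ vectors with pairwise negative inner products. $\square$

With (10), this gives $E_f(d,T)\le(1+10dL^2)/\sqrt T$. Combining it with (1) proves the upper bound in part 2.

**Claim 4.1.3.** A polyhedral convex function of rank at least two has a crease.

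*Proof.* Write $f=\max_i\ell_i$, where the $\ell_i$ are distinct affine functions and each cell $C_i=\{f=\ell_i\}$ has nonempty interior. Suppose that $f$ has no crease.

Consider a facet of $C_i$. It lies in a hyperplane $\{h=0\}$, where $h$ is affine and negative on the interior of $C_i$. At a generic point of the facet, every active piece agrees with $\ell_i$ on the whole hyperplane. Each active piece therefore equals $\ell_i+\lambda h$ for some $\lambda\ge0$. Near that point, $f=\max(\ell_i,\ell_i+\lambda h)$ for the largest such $\lambda$. This $\lambda$ is positive, because the point is on the boundary of $C_i$. As there is no crease, $\nabla\ell_i$ and $\nabla h$ are linearly dependent.

So if $\nabla\ell_i\ne0$, every facet of $C_i$ is orthogonal to $\nabla\ell_i$, and the interior of $C_i$ contains a whole hyperplane with that normal. Nonparallel hyperplanes meet, whereas distinct cells have disjoint interiors. Hence all the nonzero gradients are parallel, and $f$ has rank at most one. $\square$

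The radius and the value of $\sigma$ of this crease do not depend on $d$. Corollary 3.1.1 therefore gives the lower bound in part 2. $\square$

## 5 Future directions

Our objective is fixed, but our set depends on $T$. We do not know whether one bounded closed convex subset of a Hilbert space can make $\max(x^{(1)},x^{(2)})$ lose a factor of order $\log T$ infinitely often along a single run. We also do not claim that the factor $\sigma^2$ is sharp as $a$ and $b$ approach linear dependence.

On a product $\mathcal S_1\times\mathcal S_2$ with $\mathcal S_1\subset\mathbb R^k$, a function of the first $k$ coordinates has error $O(k/\sqrt T)$, because the run is $k$-dimensional. It would be useful to know which other common feasible sets admit a bound in terms of the rank alone. The simplex and the $\ell_1$ ball are natural first cases.

## A Scalar inequalities

**Claim A.1.** Inequality (3) holds for all ten moves.

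*Proof.* The table lists $P_g(z)-P_g(c')+(c'-c)(z-c')$.

| $c\to c'$ | $g$ | $z=0$ | $1$ | $2$ | $4$ | $5$ | $8$ | $10$ |
|---|---|---|---|---|---|---|---|---|
| $0\to0$ | $a$ | 0 | 0.5 | 2 | 9 | 13.5 | 30 | 40 |
| $2\to1$ | $a$ | 0.5 | 0 | 0.5 | 5.5 | 9 | 22.5 | 30.5 |
| $4\to2$ | $a$ | 2 | 0.5 | 0 | 3 | 5.5 | 16 | 22 |
| $5\to2$ | $a$ | 4 | 1.5 | 0 | 1 | 2.5 | 10 | 14 |
| $8\to4$ | $a$ | 7 | 3.5 | 1 | 0 | 0.5 | 5 | 7 |
| $10\to5$ | $a$ | 11.5 | 7 | 3.5 | 0.5 | 0 | 1.5 | 1.5 |
| $0\to8$ | $b$ | 1 | 9.5 | 19 | 42 | 54.5 | 0 | 3 |
| $1\to8$ | $b$ | 9 | 16.5 | 25 | 46 | 57.5 | 0 | 1 |
| $4\to10$ | $b$ | 18 | 24.5 | 32 | 51 | 61.5 | 1 | 0 |
| $5\to10$ | $b$ | 28 | 33.5 | 40 | 57 | 66.5 | 3 | 0 |

Every entry with $z\ne c'$ is at least $\frac12$. $\square$

**Claim A.2.** Let $n\ge4$, $q=2^{-1/n}$ and $1\le l\le n$. Then
$$\tfrac12\le2n(1-q)q^{l-1}\le2\qquad\text{and}\qquad1\le4n\,\frac{1-q}{1+q}\le2.$$

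*Proof.* Apply $1-e^{-x}\le x\le e^x-1$ at $x=(\log2)/n$ to get
$$q\log2\le n(1-q)\le\log2.$$
Since $q^l\ge\frac12$, the first quantity lies in $[\log2,\,2\log2]$. Since $\frac45\le q\le1$, the second lies in $[\frac85\log2,\,\frac{20}9\log2]$, which is contained in $[1,2]$. $\square$
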